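\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\title{Many orbits near capacity: an explicit limit law for retrial queues with constant retrial policy and class dependent service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a single server retrial queue with Poisson arrivals and $N$ orbits under the constant retrial policy. The orbits form a fixed number of classes with comparable sizes and rates. Service times are class dependent, with arbitrary distributions of finite variance. We show that, as $N\to\infty$, the stationary lengths of any fixed number of orbits at service completion epochs are approximated by a mixture of independent geometric variables, with an elementary one-dimensional mixing density. The error vanishes uniformly in the load and in the common scale of the retrial rates, however close the system is to instability. The orbits are asymptotically independent if and only if $N(1-\sigma)\to\infty$, where $\sigma$ is the load computed with the service times of retrial customers. If the retrial rates stay bounded away from zero, this happens only when the orbits are asymptotically empty. When $N(1-\sigma)$ is bounded, the same density gives the asymptotic mean delays and, for FIFO orbits, the delay distributions.
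\end{abstract}

\section{Introduction}
In a retrial queue, a customer who finds the server busy waits in an orbit and tries again later \cite{FT}. Under the constant retrial policy every nonempty orbit makes attempts at a fixed rate, whatever its length. Several orbits then interact through the server, since a successful attempt from one of them starts a service during which all of them grow. This paper describes the stationary regime when the orbits are many.

\subsection{Related work and applications}
Avrachenkov, Nain and Yechiali \cite{ANY} solved the two-orbit model with exponential service by a Riemann--Hilbert problem. Dimitriou \cite{Dim} allowed general service times, which depend on the orbit and on whether the customer is a primary or a retrial one. He reduced that model to a Riemann boundary value problem and found the mean delay in the completely symmetrical case. He left open the delay analysis for $N$ orbits, and the behaviour in heavy traffic. Stability has been studied in \cite{AMS,AMN}; see also \cite{BK} for branching networks with bounded offspring. The orbits typically represent relay nodes or stations sharing a channel, so large $N$ is of practical interest.

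The usual approach for large $N$ is to treat the queues as independent. The closest rigorous result is due to Cecchi, Borst, van Leeuwaarden and Whiting \cite{CBLW}. For a related random-access model with a complete interference graph, they prove that the stationary queue lengths become geometric with deterministic parameters. They assume exponential service, attempt rates of order $1/N$, and a fixed point in the interior of the stability region. Propagation of chaos on finite time intervals for related Brownian systems is proved by Baker, Hambly and Jettkant \cite{BHJ} and by Atar \cite{Atar}. At the critical interaction strength, the limit equation of \cite{BHJ} has a one-parameter family of equilibria. Which of several equilibria a stationary system selects cannot be read from such an equation.

A slowly varying total workload that governs the individual queues is familiar from polling systems with a fixed number of queues \cite{CPR}. In a many-queue setting, Kalimulina \cite{Kal} recently found a stationary mixture for shortest-of-$d$ routing at load $1-1/N$.

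\subsection{Our contribution}
We treat the two questions of \cite{Dim} together, in the limit $N\to\infty$. We assume a fixed number of classes of orbits, with sizes, arrival rates and retrial rates within a fixed factor of one another, and service times of finite variance. Apart from stability, nothing is assumed about how the load or the common scale of the retrial rates depends on $N$.

Theorem \ref{th1} gives one explicit formula for the joint law of finitely many orbits, with an error that vanishes uniformly over all such systems. It also gives the mean delay in each orbit, up to an error that is negligible compared with that delay plus the mean interarrival time of the orbit. Theorem \ref{th2} determines exactly when the orbits are asymptotically independent. With retrial rates that do not vanish, they are independent only when they are almost always empty. Theorem \ref{th3} gives the FIFO delay distribution in the window where independence fails.

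The main tool is a pointwise inequality for the generator (Lemma \ref{ent}), which holds equally for short and for very long orbits. Its test function is, up to adding the mean, the cumulative residual entropy \cite{RCVW} of a smoothed empirical distribution. It can be viewed as a quantitative form of Ross's conjecture that a fluctuating arrival rate lengthens a queue \cite{Rol}, valid when the rate depends on the queues themselves. We also use a Poisson representation, an idea that goes back to \cite{GC}, and we work directly with the stationary equation, as in \cite{BDM}.

Section \ref{model} describes the model. Section \ref{gen} contains the main theorems and the tools for their proofs, which occupy Sections \ref{away} and \ref{crit}. Sections \ref{sym} and \ref{num} treat the completely symmetrical model and an example.

\section{The model}\label{model}
There are one server and $N$ orbits, divided into classes $j=1,\dots,J$ of sizes $N_j$. Each orbit of class $j$ has its own Poisson arrival stream of rate $\lambda_j>0$. An arrival that finds the server idle starts a primary service, distributed as $B_0$. Otherwise it joins its orbit. While the server is idle, each nonempty orbit of class $j$ sends it a customer at rate $\theta_j>0$, whose service is distributed as $B_j$. The usual independence assumptions are made. For $0\le j\le J$, the variable $B_j$ has Laplace--Stieltjes transform $\beta_j^*$, mean $b_j>0$ and second moment $b_j^{(2)}<\infty$. The model of \cite{Dim} is the case $N=J=2$.

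The letter $i$ always denotes an orbit, which inherits the parameters of its class. Put
\[
\lambda=\sum_jN_j\lambda_j,\qquad \sigma=\sum_jN_j\lambda_jb_j,\qquad \phi_j=\frac{\theta_j}{\lambda_j},
\]
and label the classes so that $\phi_1=\min_j\phi_j$. Let $\widehat\rho=\sigma+\lambda b_0/\phi_1$. For $\sigma<1$, let
\[
\kappa=\frac{\lambda b_0}{1-\sigma},\qquad \rho_j=\frac{\kappa}{\phi_j},\qquad \gamma=N(1-\sigma),
\]
so that $1-\widehat\rho=(1-\sigma)(1-\rho_1)$.

If the clock is stopped during services, the orbit lengths $X=(X_i)$ form an irreducible continuous-time Markov chain with bounded rates. A distribution $\pi$ is stationary for it if and only if its generating function satisfies
\begin{equation}\label{fe}
\lambda\big(1-\beta_0^*(\omega)\big)\Pi(z)=\sum_i\theta_i\Big(\frac{\beta_i^*(\omega)}{z_i}-1\Big)\big(\Pi(z)-\Pi(z)|_{z_i=0}\big),\qquad z\in(0,1]^N,
\end{equation}
where $\omega=\sum_i\lambda_i(1-z_i)$. The stationary law at service completion epochs is then
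\begin{equation}\label{hat}
\widehat\pi(x)\ \propto\ \Big(\lambda+\sum_i\theta_i\mathbf 1_{\{x_i>0\}}\Big)\pi(x).
\end{equation}
We write $D_j$ for the stationary delay, in real time, of a customer who joins an orbit of class $j$. Neither $\widehat\pi$ nor $E(D_j)$ depends on whether an orbit releases its customers in FIFO or in random order.

\section{General results}\label{gen}
\subsection{The limit law}
For $0\le k<\phi_1$ put
\[
x_j(k)=\frac{k}{\phi_j-k},\qquad Z(k)=\sum_jN_jb_jx_j(k),\qquad s=\frac12\sum_jN_j\lambda_jb_j^{(2)},\qquad \eta=\frac{1-\sigma}{s}.
\]
Think of $k$ as the current ratio of busy time to idle time. If it were constant, an orbit of class $j$ would be geometric with parameter $k/\phi_j$ and mean $x_j(k)$. For $\widehat\rho<1$ define a probability measure on $(0,\phi_1)$ by
\begin{equation}\label{mu}
\mu(dk)\ \propto\ \prod_{j=1}^J\Big[x_j(k)^{\rho_j}\,e^{-(1-\rho_j)x_j(k)}\Big]^{\eta N_jb_j}\,Z'(k)\,dk .
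\end{equation}

Fix $J$, the laws of $B_0,\dots,B_J$, and a number $M\ge1$. Let $\mathcal S_N$ be the set of systems with $N$ orbits such that $\widehat\rho<1$ and
\[
N_j/N_{j'}\le M,\qquad \lambda_j/\lambda_{j'}\le M,\qquad \theta_j/\theta_{j'}\le M\qquad\text{for all }j,j'.
\]
By Lemma \ref{basic} below, $\widehat\rho<1$ is exactly the stability condition.

\begin{theorem}\label{th1}
The following hold as $N\to\infty$, uniformly over $\mathcal S_N$.

(i) For each fixed $\ell$, uniformly over sets $I$ of $\ell$ orbits and integers $n_i\ge0$,
\[
\widehat\pi(X_i\ge n_i,\ i\in I)-\int\prod_{i\in I}\Big(\frac{k}{\phi_i}\Big)^{n_i}\mu(dk)\longrightarrow0 .
\]

(ii) For each class $j$,
\[
E(D_j)+\frac1{\lambda_j}=(1+o(1))\Big(\int\frac{1+k}{\theta_j-\lambda_jk}\,\mu(dk)+\frac1{\lambda_j}\Big).
\]
\end{theorem}

\begin{theorem}\label{th2}
Take a sequence of systems in $\mathcal S_N$ with $N\to\infty$.

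(i) If $\gamma\to\infty$, Theorem \ref{th1} holds with $\mu$ replaced by the point mass at $\kappa$. The orbits are then asymptotically independent and geometric with parameters $\rho_j$.

(ii) Otherwise, any two distinct orbits $i,i'$ of class $1$ satisfy
\[
\limsup_{N\to\infty}\ \sup_n\big[\widehat\pi(X_i\ge n,\,X_{i'}\ge n)-\widehat\pi(X_i\ge n)\,\widehat\pi(X_{i'}\ge n)\big]>0 .
\]
\end{theorem}

\begin{theorem}\label{th3}
Take a sequence of systems in $\mathcal S_N$ with $N\to\infty$, bounded $\gamma$ and FIFO orbits. Then
\[
\sup_{t\ge0}\Big|P(D_j>t)-\int e^{-\lambda_jt/x_j(k)}\mu(dk)\Big|\longrightarrow0 .
\]
\end{theorem}

We call the range of bounded $\gamma$ the \emph{critical window}. Note that $\gamma\rho_1=N\lambda_1\lambda b_0/\theta_1$, and the numerator is bounded on $\mathcal S_N$. So if the retrial rates stay bounded away from zero, $\gamma\to\infty$ forces $\rho_j\to0$ for all $j$.

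Below, $C$ and $c$ are positive constants that depend only on $J$, $M$, $\ell$ and the service laws, and $\asymp$ means equality up to such constants. On $\mathcal S_N$ we have $N_j\asymp N$, $\phi_j\asymp\phi_1$, $\lambda_j\le C/N$ and $s\le C$. To prove a uniform statement, it suffices to show that every sequence of systems has a subsequence along which it holds. We may therefore assume that either $\gamma\to\infty$ (Section \ref{away}) or $\gamma$ is bounded (Section \ref{crit}).

We shall use one property of $\mu$. Since $\rho_j/x_j-(1-\rho_j)=\kappa/k-1$ for every $j$, the density $f_Z$ of $Z(k)$ under $\mu$ satisfies
\begin{equation}\label{logder}
(f_Z'/f_Z)(Z(k))=\eta\,(\kappa/k-1).
\end{equation}
It vanishes at $0$ and decays exponentially at infinity.

\subsection{A Poisson representation}
Let $\boldsymbol\lambda=(\lambda_i)_{i\le N}$, let $\mathbf e_i$ be the unit vectors, and let $\xi$ be a standard exponential variable. Consider the Markov process $Y$ on $[0,\infty)^N$ with the following jumps:
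\begin{itemize}
\item at rate $\lambda$, from $y$ to $y+B_0\boldsymbol\lambda$;
\item at rate $\theta_i$, from $y$ to $y-\min(\xi,y_i)\mathbf e_i+\mathbf 1_{\{\xi\le y_i\}}B_i\boldsymbol\lambda$.
\end{itemize}
Informally, $y_i/\lambda_i$ is the amount of past busy time that has not yet been searched for arrivals to orbit $i$. The advantage of $Y$ is that a service translates all coordinates of a class by the same amount.

Write each jump as $\Delta y=B\boldsymbol\lambda-\delta\mathbf e_i$. Let $\langle\cdot\rangle$ denote the sum, over the types of jump from $y$, of the rate times the expectation. The generator is $\cG f=\langle\Delta f\rangle$. For a jump of type $i$, the variables $\delta$, $\delta^2$ and $B\delta$ have means
\begin{equation}\label{mom}
1-e^{-y_i},\qquad 2q_i,\qquad b_iq_i,\qquad\text{where } q_i=1-e^{-y_i}-y_ie^{-y_i}.
\end{equation}
Let $\bar y_j$ and $K_j$ be the averages of $y_i$ and of $\phi_j(1-e^{-y_i})$ over class $j$, and put
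\[
K=\langle B\rangle=\lambda b_0+\sum_jN_j\lambda_jb_jK_j,\qquad S=\langle B^2\rangle=\lambda b_0^{(2)}+\sum_jN_j\lambda_jb_j^{(2)}K_j .
\]
Then $\cG\bar y_j=\lambda_j(K-K_j)$. Since the service laws are fixed and have finite variance,
\begin{equation}\label{ui}
S\asymp K,\qquad \langle(B+\delta)^2\rangle\le CK,\qquad
\lim_{t\to\infty}\ \sup\ K^{-1}\big\langle(B+\delta)^2\mathbf 1_{\{B+\delta>t\}}\big\rangle=0,
\end{equation}
where the supremum is over all systems and states. For the last assertion, note that $\delta>1$ requires $1-e^{-y_i}>1/2$.

Under a stationary law, $E\cG f=0$ whenever $E\langle|\Delta f|\rangle<\infty$. This follows by truncating $f$, which does not increase $|\Delta f|$. For every $f$ used below, $\langle|\Delta f|\rangle$ grows at most linearly in $y$.

\begin{lemma}\label{basic}
The chain $X$ is positive recurrent if and only if $\widehat\rho<1$. In that case $Y$ has a stationary law with finite mean which is invariant under permutations within classes. If $y$ has this law and, given $y$, the $X_i$ are independent Poisson variables with means $y_i$, then $X$ has law $\pi$. Moreover $EK=EK_j=\kappa$ and, for $i$ in class $j$,
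\begin{align}
E[(\phi_j-K)\bar y_j]&=\kappa+\lambda_j\big(\tfrac12ES-\phi_jb_jEq_i\big),\label{quad}\\
\sum_jN_jb_j\big[(\phi_j-\kappa)E\bar y_j-\kappa\big]&=\frac{\sigma ES}{2(1-\sigma)},\label{cons}\\
E(D_j)+\frac1{\lambda_j}&=\Big(\frac1{\lambda_j}+\frac1{\theta_j}\Big)\frac{\phi_jE\bar y_j}{\kappa}.\label{little}
\end{align}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The stability assertion is included for completeness, and \eqref{cons} is a pseudo-conservation law in the sense of \cite{BG}. On $\mathcal S_N$ the right side of \eqref{quad} is $\kappa(1+O(1/N))$. By \eqref{little}, Theorem \ref{th1}(ii) is equivalent to
\begin{equation}\label{goal}
\frac{\phi_jE\bar y_j}{\kappa}=(1+o(1))\int(1+x_j)\,d\mu .
\end{equation}

\subsection{An entropy inequality}
Fix a class $j$ and a number $h>0$. Let $\chi(t)=\min(1,e^{-t/h})$ and $L=1+\log N$, and define
\[
v(t)=\frac1{N_j}\sum_{i\in\text{class }j}\chi(t-y_i),\qquad H_j(y)=\int_0^\infty\big(v(t)-v(t)\log v(t)\big)\,dt .
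\]
For $0\le k<\phi_1$ put
\[
T_j(k)=(\phi_j-k)\big(\bar y_j-x_j(k)\big)-\big(1+x_j(k)\big)(K-k).
\]
Let $d_j(k)$ be the Wasserstein-$1$ distance between the empirical law of the $y_i$ in class $j$ and the exponential law with mean $x_j(k)$, divided by $1+x_j(k)$.

\begin{lemma}\label{ent}
We have $0\le H_j\le L\bar y_j+2h$ and $|\Delta H_j|\le\lambda_jB+L\delta/N_j$. Moreover, there is a measurable function $R_j=R_j(y,k)\ge0$ such that, for all $y$ and $0<k<\phi_1$, with $x=x_j(k)$,
\begin{align}
T_j(k)&\ge kR_j-\frac{x\,\cG H_j+\cG\bar y_j}{\lambda_j}-k\Big[\frac hx+\frac{2L}{N_j}\Big(1+\frac xh\Big)\Big],\label{key}\\
d_j(k)&\le h/x+5R_j+5\sqrt{R_j}.\label{dist}
\end{align}
\end{lemma}
\begin{proof}See Appendix.\end{proof}

For $h\asymp x/\sqrt N$, the square bracket in \eqref{key} is $O(L/\sqrt N)$, whatever the size of $x$. Thus $T_j$ is nearly nonnegative on average, and it can be small only if the class is close to an exponential profile. The identities \eqref{quad} and \eqref{cons} will show that it is small.

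\subsection{Returning to the orbit lengths}
\begin{lemma}\label{pois}
Suppose a law on $[0,\infty)$ is within Wasserstein-$1$ distance $(1+x)d$ of the exponential law with mean $x>0$. Then the probability that the corresponding mixed Poisson variable is at least $n$ differs from $(x/(1+x))^n$ by at most $2\sqrt d$, for every $n\geq 0$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

Let $P_j(n)$ be the average of $P(X_i\ge n\mid y)$ over class $j$. Since $K_j=\phi_jP_j(1)$,
\begin{equation}\label{geo}
|P_j(n)-(k/\phi_j)^n|\le2\sqrt{d_j(k)},\qquad |K_j-k|\le2\phi_j\sqrt{d_j(k)} .
\end{equation}
Writing $j(i)$ for the class of $i$, we also have
\begin{equation}\label{transfer}
\widehat\pi(X_i\ge n_i,\ i\in I)=E\Big[\Lambda\prod_{i\in I}P_{j(i)}(n_i)\Big]+O(1/N),\qquad
\Lambda=\frac{\lambda+\sum_jN_j\lambda_jK_j}{\lambda(1+\kappa)}\le\frac{CK}{\kappa}.
\end{equation}
Indeed, the weight in \eqref{hat} has mean $\lambda(1+\kappa)\asymp\kappa$. Its terms with $i\in I$ have mean $\lambda_i\kappa$, a fraction $O(1/N)$ of the total. Given $y$, the remaining terms are independent of $(X_i)_{i\in I}$. Finally, by symmetry the orbits in $I$ may be sampled without replacement from their classes, and sampling with replacement changes the result by $O(1/N)$.

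\section{Analysis away from the critical window}\label{away}
Assume $\gamma\to\infty$, and put $x_j^0=x_j(\kappa)$. Apply Lemma \ref{ent} with $k=\kappa$ and $h=x_j^0/\sqrt N$, and take expectations. Together with \eqref{cons} this gives
\[
\frac{E\bar y_j}{x_j^0}-1\ge ER_j-\frac{CL}{\sqrt N},\qquad \sum_j\frac{N_jb_j}{N}\Big(\frac{E\bar y_j}{x_j^0}-1\Big)\le\frac C\gamma .
\]
Hence $E\bar y_j/x_j^0\to1$ and $ER_j\to0$, and so $Ed_j(\kappa)\to0$. As $\phi_jx_j^0/\kappa=1+x_j^0$, we obtain \eqref{goal} for the point mass at $\kappa$.

For the orbit lengths we may assume that $\rho_1$ is bounded away from $0$ or tends to $0$. In the first case $\phi_j/\kappa$ is bounded, so \eqref{geo} gives $E|\Lambda-1|\to0$. The expression \eqref{transfer} then equals $\prod_{i\in I}\rho_i^{n_i}+o(1)$. In the second case, \eqref{transfer} and \eqref{quad} give, for $i$ in class $j$,
\[
\widehat\pi(X_i\ge1)\le\frac{C\,E[K\bar y_j]}{\kappa}+o(1)=C\Big(\frac{\phi_jE\bar y_j}{\kappa}-1\Big)+o(1)\longrightarrow0,
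\]
and the same conclusion follows. This proves Theorem \ref{th2}(i).

It remains to compare $\mu$ with the point mass. By \eqref{logder} and integration by parts,
\[
\eta\int\big(Z(k)-Z(\kappa)\big)(1-\kappa/k)\,\mu(dk)=1 .
\]
Now $1-\kappa/k=(x_1-x_1^0)/(x_1(1+x_1^0))$ and $(Z(k)-Z(\kappa))/(x_1-x_1^0)\ge N_1b_1$. Therefore
\[
\int\frac{(x_1-x_1^0)^2}{x_1}\,d\mu\le\frac{C(1+x_1^0)}{\gamma}.
\]
The Cauchy--Schwarz inequality and $x_1\le x_1^0+|x_1-x_1^0|$ yield $\int|x_1-x_1^0|\,d\mu=o(1+x_1^0)$. The same holds for every class, because $|x_j-x_j^0|/(1+x_j^0)=|k-\kappa|/(\phi_j-k)$ is largest for $j=1$. This gives \eqref{goal}. Lemma \ref{pois}, applied to two exponential laws, gives $\int\sup_n|(k/\phi_j)^n-\rho_j^n|\,\mu(dk)\to0$. Theorem \ref{th1} follows in this case.

\section{Detailed analysis of the critical window}\label{crit}
Now assume that $\gamma$ is bounded, and let constants depend on its bound. Then $1-\sigma=O(1/N)$, so that for large $N$
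\[
\lambda_j\asymp1/N,\qquad s\asymp1,\qquad \kappa\ge cN,\qquad K_j\le CK,\qquad K\le C\phi_1 .
\]

\subsection{Preliminary analysis}
The scale of the longest orbits will be
\[
U=\frac1{N(1-\widehat\rho)}=\frac1{\gamma(1-\rho_1)}\ge c ,
\]
which may grow arbitrarily fast with $N$. Put $w_1=b_1+(1-\sigma)/(N_1\lambda_1)$, and $w_j=b_j$ for $j\ne1$. Define
\[
\alpha_j=\frac{N_jw_j}{N}\asymp1,\qquad \zeta=\frac1U\sum_j\alpha_j\bar y_j .
\]
Thus $\zeta$ is the rescaled total work, with a small correction that makes its drift depend on class $1$ only. Since $\sum_jN_j\lambda_jw_j=1$, we have $NU\Delta\zeta=B-w_i\delta$. By \eqref{mom},
\begin{equation}\label{zeta}
\begin{aligned}
(NU)^2\cG\zeta&=a:=\gamma U(\kappa-K_1)=\gamma U(\phi_1-K_1)-\phi_1,\\
(NU)^2\langle(\Delta\zeta)^2\rangle&=S+2\sum_i\theta_iq_iw_i(w_i-b_i)=S+O(K/N).
\end{aligned}
\end{equation}
As $\gamma U\ge1$ and $K_1\le\phi_1$, we have $a\ge-K_1$.

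\begin{lemma}\label{slow}
(a) $\phi_1E\zeta+E[(1+\zeta)(K+|a|)]\le C\kappa$.

(b) If $f$ is fixed, with $f''$ bounded and uniformly continuous on $[0,\infty)$, then
\[
E\big[af'(\zeta)+\tfrac12Sf''(\zeta)\big]=o(\kappa).
\]

(c) For fixed $0<\eps<1$, $E[K;\ \zeta\notin[\eps,1/\eps]]\le(C\eps+o(1))\kappa$.

(d) Let $F=\bar y_j$, or $F=H_j$ with $h\le CU$. Let $G=G_N$ have first and second derivatives bounded on $[0,\infty)$, uniformly in $N$. Then $U\,E[G(\zeta)\cG F]/\lambda_j=o(\kappa)$. In particular,
\[
U\,E[G(\zeta)(K-K_j)]=o(\kappa).
\]
\end{lemma}
\begin{proof}
(a) By \eqref{cons},
\[
(1-\rho_1)\phi_1\sum_jN_jb_jE\bar y_j\le C\kappa\Big(N+\frac1{1-\sigma}\Big)\le\frac{C\kappa}{1-\sigma}.
\]
So $\phi_1E\zeta\le C\kappa$, and hence $E[(1+\zeta)K]\le C\kappa$. From $E\cG\zeta=E\cG\zeta^2=0$ we get $E[(1+\zeta)a]\le0$. Since $a\ge-K_1$, it follows that $E[(1+\zeta)|a|]\le2E[(1+\zeta)K_1]\le C\kappa$.

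(b) Expand $(NU)^2E\cG f(\zeta)=0$ to second order and use \eqref{zeta}. The remainder is $o(1)EK$, by \eqref{ui} and $NU\to\infty$.

(c) For $\zeta>1/\eps$ use (a). For $\zeta<\eps$ use (b) with $f'(0)=0$ and $\mathbf 1_{[0,\eps]}\le f''\le\mathbf 1_{[0,2\eps]}$. Then $0\le f'\le2\eps$, so $E[Sf''(\zeta)]\le(4\eps+o(1))\kappa$, and $S\asymp K$.

(d) Lemma \ref{ent} gives $0\le F\le CLU(1+\zeta)$ and $|\Delta F|\le CL(B+\delta)/N$. Also $\cG G(\zeta)=O\big((|a|+K)/(NU)^2\big)$. In the identity
\[
0=E\big[G\,\cG F+F\,\cG G+\langle\Delta G\,\Delta F\rangle\big],
\]
the last two terms therefore contribute $O(L\kappa/(N^2U))$, by (a) and \eqref{ui}. Multiplying by $U/\lambda_j$ leaves $O(L\kappa/N)$.
\end{proof}

\subsection{Local equilibrium}
From now on $k=k(\zeta)\in[0,\phi_1)$ is the unique solution of
\begin{equation}\label{kdef}
\sum_j\alpha_jx_j(k)=U\zeta=\sum_j\alpha_j\bar y_j .
\end{equation}
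The quantities $x_j$, $T_j$, $R_j$ and $d_j$ are evaluated at this $k$. Through \eqref{kdef} we also regard $\zeta$ as a random variable under $\mu$.

Call a sequence of functions of $\zeta>0$ \emph{tame} if the functions and their first two derivatives are bounded, uniformly in $N$, on each compact subset of $(0,\infty)$. Call it a \emph{test function} if, in addition, all its members vanish outside one such compact set. With $u=x_1/U$ and $r_j=\phi_1/\phi_j\in[c,1]$,
\begin{equation}\label{ratio}
\frac{x_j}{x_1}=\frac{\phi_1-k}{\phi_j-k}=\frac{r_j}{1+(1-r_j)Uu}.
\end{equation}
The $n$th derivative of the last expression in $u$ is at most $n!\,u^{-n}$ in absolute value. Also $\alpha_1\le d\zeta/du\le\sum_j\alpha_j$. Hence $u\asymp\zeta$, and $u$, $x_j/U$ and $x_j/x_1$ are tame. Let $x_j^*$ be the value of $x_j$ at $\zeta=1$. Then
\begin{equation}\label{star}
\frac1{x_j^*}\asymp\frac1U+1-r_j,\qquad c\le x_j^*\le CU,\qquad 0\le\frac{d\log x_j}{d\log u}\le1 .
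\end{equation}
On each compact subset of $(0,\infty)$, the ratios $x_j/x_j^*$ and $k/\phi_1$ are bounded above and away from zero. By Lemma \ref{slow}(a), $\zeta$ lies in such a set with probability $O(\kappa/\phi_1)$.

For $0<\eps<1$ fix a smooth function $g_\eps$ with values in $[0,1]$ and compact support in $(0,\infty)$, equal to $1$ on $[\eps,1/\eps]$, and with $|\zeta g_\eps'(\zeta)|\le1$. In bounds of the form $C\eps+o(1)$, the constant does not depend on $\eps$, and $N\to\infty$ with $\eps$ fixed. Finally, put
\[
Q=\sum_j\alpha_j(\phi_j-\phi_1)\bar y_j+(\phi_1-K_1)U\zeta\ \ge0 .
\]

\begin{proposition}\label{loc}
For every class $j$, every $\eps$ and every test function $G$,
\begin{align}
\phi_1E\big[g_\eps(\zeta)\big(d_j+\sqrt{d_j}\big)\big]&=o(\kappa),\label{l1}\\
U\,E[G(\zeta)(K_j-k)]&=o(\kappa),\label{l2}\\
E[(1-g_\eps(\zeta))Q]&\le(C\eps+o(1))\kappa.\label{l3}
\end{align}
\end{proposition}
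\begin{proof}
Take $h=x_j^*/\sqrt N$ in Lemma \ref{ent}. Multiply \eqref{key} by a test function $G\ge0$ and take expectations. Lemma \ref{slow}(d), applied with $Gx_j/U$ and with $G$, disposes of the generator terms. The last term of \eqref{key} contributes $O(L\kappa/\sqrt N)$. Hence
\begin{equation}\label{lower}
E[GT_j]\ge E[GkR_j]-o(\kappa)\ge-o(\kappa).
\end{equation}

Next, $(\phi_j-K)\bar y_j-K-T_j=(K-k)(x_j-\bar y_j)$. By \eqref{kdef}, these differences cancel when summed with the weights $\alpha_j$. So
\[
T:=\sum_j\alpha_jT_j=\sum_j\alpha_j\big[(\phi_j-K)\bar y_j-K\big]=Q+(K_1-K)U\zeta-K\sum_j\alpha_j .
\]
The middle expression and \eqref{quad} give $ET=o(\kappa)$. For the last expression we use Lemma \ref{slow}(c), and Lemma \ref{slow}(d) with the function $(1-g_\eps)\zeta$, to get
\[
E[(1-g_\eps)T]\ge E[(1-g_\eps)Q]-(C\eps+o(1))\kappa .
\]
Let $0\le G\le1$, and let $\eps$ be so small that $G\le g_\eps$. Write $1=G+(g_\eps-G)+(1-g_\eps)$ in $ET=o(\kappa)$, and apply \eqref{lower} to $g_\eps-G$. We obtain
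\[
\sum_j\alpha_jE[GT_j]+E[(1-g_\eps)Q]\le(C\eps+o(1))\kappa .
\]
The choice $G=0$ gives \eqref{l3}. Since $Q\ge0$ and $\eps$ is arbitrary, comparison with \eqref{lower} gives
\begin{equation}\label{zero}
E[GT_j]=o(\kappa),\qquad E[GkR_j]=o(\kappa).
\end{equation}
Every test function is a linear combination, with fixed coefficients, of two test functions with values in $[0,1]$. So \eqref{zero} holds for all of them. Its second part, \eqref{dist} and the Cauchy--Schwarz inequality give \eqref{l1}.

Finally, \eqref{kdef} and \eqref{ratio} give
\[
\sum_j\alpha_j\frac{x_j}{x_1}T_j=-U(K-k)\Theta,\qquad \Theta=\sum_j\alpha_j\,\frac{1+x_j}{U}\,\frac{x_j}{x_1}\ \ge\ \alpha_1u .
\]
Both $\Theta$ and $1/\Theta$ are tame. Applying \eqref{zero} to the test functions $Gx_j/(x_1\Theta)$ yields $U\,E[G(K-k)]=o(\kappa)$. Lemma \ref{slow}(d) turns this into \eqref{l2}.
\end{proof}

\subsection{Solution of the limiting equation}
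\begin{proposition}\label{law}
Under $\mu$, the density of $\zeta$ is at most $Ce^{-c\zeta}$, and it is at least $c$ on $[1,2]$. If the functions $G=G_N$ are uniformly Lipschitz and vanish outside a common compact subset of $(0,\infty)$, then
\[
\kappa^{-1}E[k\,G(\zeta)]-\int G(\zeta)\,d\mu\longrightarrow0 .
\]
\end{proposition}
\begin{proof}
Put
\[
\tau_N(\zeta)=\frac{\gamma U}{s}\Big(\frac\kappa k-1\Big)=\frac1s\Big(\frac{\gamma\rho_1}{u}-1\Big).
\]
These functions are tame, and $-C\le\tau_N\le C/\zeta-c$. Since $w_j/b_j=1+O(1/N)$, we have $dZ/d\zeta=NU\vartheta_N(\zeta)$ with $\vartheta_N=1+O(1/N)$ uniformly. By \eqref{logder}, the density of $\zeta$ under $\mu$ is proportional to $\vartheta_N(\zeta)\exp\int_1^\zeta\vartheta_N\tau_N$. This gives the two bounds on the density.

Pass to a subsequence along which $\tau_N\to\tau$ locally uniformly. By dominated convergence, the law of $\zeta$ under $\mu$ tends to the probability measure $m^*$ with density proportional to $\exp\int_1^\zeta\tau$.

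The measures $m_N(\cdot)=\kappa^{-1}E[k;\ \zeta\in\cdot\,]$ are locally bounded on $(0,\infty)$, so we may assume that they converge vaguely to a measure $m$. By \eqref{l2}, $EK_1=\kappa$ and Lemma \ref{slow}(c), we have $1-C\eps\le\int g_\eps\,dm\le1$. So $m$ is a probability measure.

Let $G$ be a fixed smooth function with compact support in $(0,\infty)$, and apply Lemma \ref{slow}(b) with $f'=G$. By \eqref{l2}, each $K_j$ in $a$ and in $S$ may be replaced by $k$. The constant term $\lambda b_0^{(2)}$ of $S$ is $o(\kappa)$. Dividing by $s\kappa$, we get $\int(\tau_NG+G')\,dm_N\to0$. Thus $m'=\tau m$ in the sense of distributions, which forces $m=m^*$. The assertion now follows from the Arzel\`a--Ascoli theorem.
\end{proof}

\subsection{Basic performance metrics}
\begin{proof}[Proof of Theorem \ref{th1}(i) for bounded $\gamma$]
By Lemma \ref{slow}(c), inserting $g_\eps(\zeta)$ in \eqref{transfer} costs at most $C\eps+o(1)$. By \eqref{geo}, \eqref{l1} and $\kappa\to\infty$, we may then replace $\Lambda$ by $k/\kappa$ and $P_j(n)$ by $(k/\phi_j)^n$. Hence, uniformly in the $n_i$,
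\[
\Big|\widehat\pi(X_i\ge n_i,\ i\in I)-\kappa^{-1}E\Big[k\,g_\eps(\zeta)\prod_{i\in I}(k/\phi_i)^{n_i}\Big]\Big|\le C\eps+o(1).
\]
We have $(k/\phi_j)^n=r_j^n(k/\phi_1)^n$ and
\begin{equation}\label{der}
\frac{d\,(k/\phi_1)^n}{d\log u}=\frac{n}{1+x_1}\Big(\frac{x_1}{1+x_1}\Big)^n\le1 .
\end{equation}
So Proposition \ref{law} applies uniformly in the $n_i$. Removing $g_\eps$ under $\mu$ costs at most $C\eps$. Let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1}(ii) for bounded $\gamma$]
By \eqref{star}, $1+x_j\le Cx_j^*(1+\zeta)$. Proposition \ref{law} then gives
\[
\int(1+x_j)\,d\mu\asymp\int x_j\,d\mu\asymp x_j^*,\qquad \int(1-g_\eps)(1+x_j)\,d\mu\le C\eps x_j^* .
\]
We have $|\bar y_j-x_j|\le(1+x_j)d_j$ and $\phi_jx_j=k(1+x_j)$. Use \eqref{l1}, and Proposition \ref{law} with $G=g_\eps(1+x_j)/x_j^*$, to obtain
\[
\frac{\phi_jE[g_\eps\bar y_j]}{\kappa}=\int g_\eps(1+x_j)\,d\mu+o(x_j^*).
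\]
To prove \eqref{goal}, it remains to show that $\phi_1E[(1-g_\eps)\bar y_j]/x_j^*\le(C\eps+o(1))\kappa$.

By \eqref{star}, $\phi_1\bar y_j/x_j^*\le C(\phi_1\zeta+Q)$. The term $Q$ is covered by \eqref{l3}. For the other term, apply Lemma \ref{slow}(b) with $f'=(1-g_\eps)\zeta$, using the second expression for $a$ in \eqref{zeta}:
\[
\phi_1E[(1-g_\eps)\zeta]\le\gamma E[(1-g_\eps)Q]+\tfrac12E[Sf''(\zeta)]+o(\kappa).
\]
Here $|f''|\le2$, and $f''=0$ on $[\eps,1/\eps]$. By \eqref{l3} and Lemma \ref{slow}(c), the right side is at most $(C\eps+o(1))\kappa$.
\end{proof}

This completes the proof of Theorem \ref{th1}. Since $(1+k)/(\theta_j-\lambda_jk)\ge x_j/\lambda_j$ and $x_j^*\ge c$, the terms $1/\lambda_j$ in part (ii) may be dropped in the critical window.

\begin{proof}[Proof of Theorem \ref{th2}(ii)]
Take a subsequence with bounded $\gamma$, and let $n=\lceil U\rceil\asymp U$. By Theorem \ref{th1}(i), the difference in question is the variance of $(k/\phi_1)^n$ under $\mu$, up to $o(1)$. For $\zeta\in[1,2]$ we have $x_1\asymp U$, so the derivative in \eqref{der} is at least $c$. The density of $\zeta$ is also at least $c$ there. Hence the variance is bounded away from zero.
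\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Let $D_j^b$ be the part of $D_j$ during which the server is busy. Under FIFO, a customer leaving orbit $i$ leaves behind exactly those who joined it later. These do not affect its delay, because the retrial rate of a nonempty orbit is constant. Their number is therefore mixed Poisson with mean $\lambda_jD_j^b$. It also has the law of $X_i-1$ given $X_i\ge1$ under $\pi$, so it is at least $n$ with probability $\phi_jEP_j(n+1)/\kappa$.

Since $\phi_jP_j(n+1)\le K_j\le CK$, the proof of Theorem \ref{th1}(i) shows that this probability equals $\int(k/\phi_j)^n\,d\mu+o(1)$, uniformly in $n$. Summing over $n\ge1$ with weights $t(1-t)^{n-1}$ gives
\[
Ee^{-t\lambda_jD_j^b}=\int\frac{d\mu}{1+tx_j}+o(1),\qquad\text{uniformly in }0\le t\le1 .
\]
By \eqref{star} and Proposition \ref{law}, along a subsequence $x_j/x_j^*$ converges in law under $\mu$ to a variable with values in $(0,\infty)$. As $x_j^*\ge c$, the Laplace transform of $\lambda_jD_j^b/x_j^*$ converges on $[0,c]$ to that of the corresponding mixture of exponential laws. This implies convergence in law, and the limit has a continuous distribution function.

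By Little's law in the stopped clock and \eqref{goal}, the idle part of the delay has mean
\[
\frac{E\bar y_j}{\lambda_j\kappa}\le\frac{Cx_j^*}{\lambda_j\phi_j}=o(x_j^*/\lambda_j).
\]
So $\lambda_jD_j/x_j^*$ has the same limit, and the distribution functions converge uniformly.
\end{proof}

\section{Explicit expressions for the completely symmetrical model}\label{sym}
Let $J=1$, and let all service times have the same law, with moments $b$ and $b^{(2)}$. Write $\theta=N\theta_1$ for the total retrial rate. Then
\[
\sigma=\lambda b,\qquad \rho:=\rho_1=\frac{\lambda\sigma}{\theta(1-\sigma)},\qquad \widehat\eta:=\eta Nb=\frac{2N(1-\sigma)b}{\lambda b^{(2)}} .
\]
By \eqref{mu}, the conditional mean $x_1(k)$ of an orbit has, under $\mu$, the gamma law with shape $1+\widehat\eta\rho$ and rate $\widehat\eta(1-\rho)$.

Here $ES=\kappa b^{(2)}/b$, so \eqref{cons} gives $\phi_1E\bar y_1/\kappa=(1+1/\widehat\eta)/(1-\rho)$. This equals $\int(1+x_1)\,d\mu$. Thus in the completely symmetrical model the formula of Theorem \ref{th1}(ii) is exact for every $N$, and reads
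\begin{equation}\label{exact}
E(D_1)=\frac{N+(\lambda+\theta)\,b^{(2)}/(2b)}{\theta-\sigma(\lambda+\theta)} .
\end{equation}
The mean total number of customers left behind at a service completion is $\sigma+\lambda\sigma E(D_1)$. For $N=2$, half of this agrees with the mean orbit length found in \cite[Section 6]{Dim}.

\section{A numerical example}\label{num}
Take the completely symmetrical model with exponential service of mean $1$, retrial rate $\theta_1=2$ per orbit, and $\lambda=1-1/N$. Then $\rho\to1/2$ and $\widehat\eta\to1$, so the mixing law of $x_1$ tends to the gamma law with shape $3/2$ and rate $1/2$.

Replacing $\mu$ by the point mass at $\kappa$ would predict independent orbits of mean length $1$, and an exponential FIFO delay with mean about $N$. In the true limit law, the orbits have mean $3$ and any two have correlation $1/4$. By \eqref{exact}, $E(D_1)=(3N+\lambda)/(2-\lambda^2)\sim3N$. For FIFO orbits, Theorem \ref{th3} gives
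\[
P(D_1>Nt)\longrightarrow\int_0^\infty e^{-t/x}\,\frac{\sqrt x\,e^{-x/2}}{\sqrt{2\pi}}\,dx=(1+\sqrt{2t})\,e^{-\sqrt{2t}} .
\]
Table \ref{tab} compares this limit with the independence prediction.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
$t$ & $0.5$ & $2$ & $8$ & $18$\\ \hline
limit of $P(D_1>Nt)$ & $0.736$ & $0.406$ & $0.092$ & $0.017$\\
independence prediction $e^{-t}$ & $0.607$ & $0.135$ & $3.4\times10^{-4}$ & $1.5\times10^{-8}$
\end{tabular}
\caption{The FIFO delay in the critical window.}\label{tab}
\end{table}

\section{Conclusion and future work}
For many orbits in a fixed number of comparable classes, with service times of finite variance, the stationary law of finitely many orbits reduces asymptotically to the single integral defined by \eqref{mu}. The reduction is uniform up to the stability boundary, and it identifies $N(1-\sigma)$ as the parameter that decides whether the orbits decouple.

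We have not obtained a rate of convergence in the critical window, nor the exact distribution for fixed $N\ge3$. The proof also needs the class with the smallest $\theta_j/\lambda_j$ to contain a positive fraction of the orbits. It would be interesting to find what replaces \eqref{mu} when a few slow orbits form the bottleneck, or when service times have infinite variance.

\section*{Appendix}
\paragraph{Proof of Lemma \ref{basic}.}
Suppose that $\pi$ exists. The mean drift of each $X_i$ vanishes, so $\theta_i\pi(X_i>0)=\lambda_i\kappa'$, where $\kappa'=\lambda b_0+\sum_i\theta_ib_i\pi(X_i>0)$. Hence $\kappa'=\lambda b_0+\sigma\kappa'$. It follows that $\sigma<1$, $\kappa'=\kappa$ and $\rho_i=\pi(X_i>0)<1$. Thus $\widehat\rho<1$.

Conversely, let $\widehat\rho<1$ and put $W=\sum_ib_iy_i$. From \eqref{mom},
\begin{align}
\cG\frac{y_i^2}{2\lambda_i}&=(K-\phi_i)y_i+\phi_i(1-e^{-y_i})+\tfrac12\lambda_iS-\theta_ib_iq_i,\label{sq}\\
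\cG\frac{W^2}{2(1-\sigma)}&=(\kappa-K)W+\frac{\sigma^2S}{2(1-\sigma)}+\sum_i\theta_ib_i^2q_i .\nonumber
\end{align}
So the function $V=\sum_ib_iy_i^2/(2\lambda_i)+W^2/(2(1-\sigma))$ satisfies
\begin{equation}\label{lyap}
\cG V=-\sum_jN_jb_j\big[(\phi_j-\kappa)\bar y_j-K_j\big]+\frac{\sigma S}{2(1-\sigma)} .
\end{equation}
Here $\phi_j>\kappa$, and $K_j$ and $S$ are bounded. Start $Y$ at $0$. By Dynkin's formula, the time averages of its laws have bounded first moments. The total jump rate is constant and the jump kernel is weakly continuous, so any weak limit of these averages is stationary. It has finite mean and the required symmetry.

For $f(y)=\exp(-\sum_i(1-z_i)y_i)$, integration over $\xi$ gives
\[
\cG f=f\cdot\Big[\lambda(\beta_0^*(\omega)-1)+\sum_i\theta_i\Big(\frac{\beta_i^*(\omega)}{z_i}-1\Big)(1-e^{-z_iy_i})\Big].
\]
Hence $\Pi(z)=Ef$ solves \eqref{fe}. This proves positive recurrence and the Poisson representation. The equations $E\cG\bar y_j=0$ give $EK_j=EK=\kappa$. Taking expectations in \eqref{sq} and \eqref{lyap} gives \eqref{quad} and \eqref{cons}.

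Per unit of idle time, $\lambda_i\kappa$ customers join orbit $i$ on average, and the mean area under $X_i$ during idle periods is $Ey_i$. A service of length $B$ that begins with $n$ customers left in the orbit adds mean area $nB+\lambda_iB^2/2$. Since $E[(X_i-1)^+\mid y]=y_i(1-e^{-y_i})-q_i$, the services contribute in total
\[
E[Ky_i]-\theta_ib_iEq_i+\tfrac12\lambda_iES=\phi_iEy_i-\kappa,
\]
by \eqref{quad}. Little's law gives $E(D_j)=((1+\phi_j)E\bar y_j-\kappa)/(\lambda_j\kappa)$, which is \eqref{little}.\hfill$\square$

\paragraph{Proof of Lemma \ref{ent}.}
Write $m=N_j$, and number the coordinates of the class so that $y_1\ge\dots\ge y_m$. The function $v$ is the tail of the law $\nu$ obtained by adding $h\xi$ to a uniformly chosen coordinate. This law has a density and mean $\bar y_j+h$. Put
\[
\widetilde v(t)=Ev(t+\xi),\qquad p=1-\widetilde v/v,\qquad A=\int(1-p)\,d\nu .
\]
In this proof $E$ acts on $\xi$ only. The function $p$ is continuous, takes values in $(0,1)$, and is constant for $t\ge y_1$. It is therefore bounded away from zero. Also $\widetilde v\,'=\widetilde v-v=-vp$, and
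\begin{equation}\label{pz}
\phi_j(1-p(0))=\phi_j\int(1-e^{-t})\,\nu(dt)\ge K_j .
\end{equation}

\emph{Step 1: the drift of $H_j$.} Adding a constant to all coordinates adds the same constant to $H_j$. Since $v(t)\ge(i/m)\chi(t-y_i)$,
\[
0\le\frac{\partial H_j}{\partial y_i}=\frac1mE\log\frac1{v(y_i+h\xi)}\le\frac Lm .
\]
Together with $H_j(0)=2h$, this proves the first two assertions.

Lowering $y_i$ by $\delta\le\xi$ lowers $v(t)$ by at most
\[
\Delta_i(t)=\frac{\chi(t-y_i)-\chi(t-y_i+\xi)}{m}.
\]
For $\psi(v)=v-v\log v$ and $0\le d\le v\le1$, the inequality $\log(1-d/v)\le-d/v$ gives
\[
\psi(v)-\psi(v-d)\le d\log(1/v)+d^2/v .
\]
The right side increases with $d$. Therefore
\[
\cG H_j\ge\lambda_jK-\theta_j\sum_{i=1}^mE\int_0^\infty\Big(\Delta_i\log\frac1v+\frac{\Delta_i^2}{v}\Big)dt .
\]
We have $\sum_iE\Delta_i=v-\widetilde v=-\widetilde v\,'$. After integration by parts, the first terms sum to $\int(\widetilde v/v)\,d\nu=A$. For the second terms, $\chi(t+\xi)\ge e^{-\xi/h}\chi(t)$ gives $\Delta_i/v\le\min(1,\xi/h)/i$, while $\int_0^\infty\Delta_i\,dt\le\xi/m$. As $\sum_{i\le m}1/i\le L$,
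\begin{equation}\label{driftH}
\frac{\cG H_j}{\lambda_j}\ge K-\phi_jA-\frac{2L\phi_j}{m}\min(1,1/h).
\end{equation}

\emph{Step 2: an identity for the mean.} From $(vp)'=v'+vp$ we get $dt=d\log(vp)+d\nu/(vp)$. Let $p_*=1/(1+x)$. Integrating, and using $\int_0^td\nu/v=\log(1/v(t))$, we find
\begin{equation}\label{quant}
t-x\log\frac1{v(t)}=\log\frac{p(t)}{p_*}-\log\frac{p(0)}{p_*}+\int_0^t\Big(\frac1p-\frac1{p_*}\Big)\frac{d\nu}{v}.
\end{equation}
If $t$ has law $\nu$, then $x\log(1/v(t))$ is exponential with mean $x$. Integrate \eqref{quant} against $\nu$. With $\varphi(p)=\log p+1/p$, Fubini's theorem gives
\[
\bar y_j+h-x=\int\big(\varphi(p)-\varphi(p_*)\big)\,d\nu-\log\frac{p(0)}{p_*}.
\]
Since $\varphi'(p_*)=-x(1+x)$, this can be written as
\begin{equation}\label{tangent}
\bar y_j+h-x=x\big((1+x)A-x\big)+1-(1+x)p(0)+R,
\end{equation}
where
\[
R=\int\big[\varphi(p)-\varphi(p_*)-\varphi'(p_*)(p-p_*)\big]\,d\nu+\Big[\frac{p(0)}{p_*}-1-\log\frac{p(0)}{p_*}\Big].
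\]
The second bracket is nonnegative. As $\varphi''(p)\ge p^{-3}$ on $(0,1]$, the first is at least $(p-p_*)^2/(2pp_*^2)$. Put $R_j=R/x\ge0$. Multiplying \eqref{tangent} by $\phi_j-k=k/x=\phi_j/(1+x)$ gives
\[
T_j(k)=x(\phi_jA-K)+\big(\phi_j(1-p(0))-K\big)+kR_j-kh/x .
\]
Now \eqref{key} follows from \eqref{pz}, \eqref{driftH} and $x\phi_j\min(1,1/h)\le k(1+x/h)$.

\emph{Step 3: the distance.} Let $\mathcal I=\int|1/p-1/p_*|\,d\nu$. By the Cauchy--Schwarz inequality,
\[
\mathcal I^2\le\int\frac{(p-p_*)^2}{pp_*^2}\,d\nu\int\frac{d\nu}{p}\le2R(\mathcal I+1+x),
\]
so $\mathcal I\le2R+\sqrt{2(1+x)R}$. The inequality $e^t-1-t\ge t^2/(2+|t|)$ gives $|\log(p(0)/p_*)|\le R+\sqrt{2R}$. Also $|\log(p/p_*)|\le|1/p-1/p_*|$, because $p,p_*\le1$.

Take absolute values in \eqref{quant} and integrate against $\nu$. The Wasserstein-$1$ distance from $\nu$ to the exponential law with mean $x$ is thus at most
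\[
2\mathcal I+R+\sqrt{2R}\le5R+5\sqrt{(1+x)R}.
\]
The empirical law is within distance $h$ of $\nu$. Dividing by $1+x$ gives \eqref{dist}.\hfill$\square$

\paragraph{Proof of Lemma \ref{pois}.}
We may assume $n\ge1$ and $d\le1$. The difference to be estimated is the integral of the difference of the two tail functions against the Erlang density of order $n$, which is at most $1$. The $L^1$ norm of the difference of the tails is the Wasserstein-$1$ distance. For $x\le1$ this gives the bound $2d\le2\sqrt d$. For $x>1$ we use the supremum norm instead. One tail is monotone and the other is $1/x$-Lipschitz, so that norm is at most $\sqrt{2(1+x)d/x}\le2\sqrt d$.\hfill$\square$

\end{document}
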